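# Tight Oracle Complexity of Newton and Tensor Methods for Convex Optimization under Approximate Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the best rate of second-order methods for minimizing a sum of $m$ convex local functions with Lipschitz Hessians on a compact convex domain, when neighboring agents need only agree approximately. We count parallel oracle rounds $K$, leave communication and arithmetic unrestricted, and measure the error per agent against the best point that agrees to the given tolerance. If disagreement is bounded in the Laplacian norm, the rate $O(K^{-7/2})$ is attainable on every graph, uniformly in $m$ and in the tolerance. If the edges carry matrix weights with condition number at most $\kappa$, the worst-case rate in high dimension is $\Theta(\min\{m,\sqrt\kappa,K\}^{1/2}K^{-7/2})$. If disagreement is bounded edge by edge, then for arbitrarily small positive tolerances there are unweighted networks on which, in high dimension, no randomized method improves on $K^{-3}$. We prove the corresponding results for every order $p\ge2$.

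## 1 Introduction

Cubic regularization gives Newton's method a global convergence rate on convex functions with Lipschitz Hessian [17]. Estimate sequences accelerate it to $O(K^{-3})$ [5, 16]. The scheme of Monteiro and Svaiter [14] and its refinements [6, 12] reach $O(K^{-7/2})$, which is optimal [4]. This last improvement depends on adapting the method to the lengths of its steps.

Uribe and Jadbabaie [19] brought accelerated cubic regularization to networks. They give each agent a copy of the variable and build an estimate sequence over the approximate consensus set $\{\mathbf x\in Q^m:\|\sqrt{\mathbf W}\mathbf x\|\le\tilde\varepsilon\}$, where $\mathbf W$ is the graph Laplacian. They obtain the rate $O(K^{-3})$, ask whether the optimal rate can be reached, and name distributed line search as the obstacle.

We determine how far this rate can be improved for the problem
$$\min_{\mathbf x\in\mathcal X}\Big\{F(\mathbf x)\triangleq\sum_{i=1}^m f^i(x^i)\Big\},\tag{1}$$
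where $\mathcal X$ is an approximate consensus set.

Under exact consensus and unrestricted communication, the agents can simulate a centralized method. A positive tolerance changes the problem. On a large network, distant copies can move in unrelated directions, and different agents can need to slow down at different times. The best error per agent that we know how to obtain from existing methods is $O(\min\{K^{-3},\sqrt m\,K^{-7/2}\})$, which gains nothing over $K^{-3}$ once $m\ge K$.

Our main idea is to give each agent its own clock, which slows down when that agent takes a long step. Agents then average their iterates with different weights, and this creates disagreement. We choose the clocks so that the extra disagreement is paid for by a negative term already present in the extragradient analysis.

The *main contributions* are the following.

- We prove the rate $O(K^{-7/2})$ in oracle rounds for the set used in [19]. The constant does not depend on the graph, the number of agents, or the tolerance, and there is no logarithmic factor.
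- For edge weights with condition number at most $\kappa$, we prove an upper bound of order $\min\{m,\sqrt\kappa,K\}^{1/2}K^{-7/2}$ on every graph. We prove a matching lower bound on paths in high dimension.
- If the tolerance is imposed on each edge separately, we show that $K^{-3}$ is the optimal worst-case rate over networks and dimensions, however small the positive tolerance is.

Section 2 states the model, the algorithm, and the results. Section 3 analyzes the clocks. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses earlier work and open problems, and Section 7 concludes.

**Notation:** Superscripts $i,j$ index agents, and $\mathbf x=(x^1,\dots,x^m)$ stacks their variables. The norm $\|\cdot\|$ is the Euclidean norm, or the induced norm for multilinear forms. We write $\|h\|_B^2=\langle Bh,h\rangle$ and $(s)_+=\max\{s,0\}$, and $|I|$ is the length of an interval $I$. The constants $c_p,C_p$ and those hidden in $O(\cdot)$ depend only on the order $p$.

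## 2 Problem Statement, Algorithm, and Main Results

Let $\mathcal G=(V,E)$ be a connected undirected graph on $m$ agents, and fix an integer $p\ge2$.

**Assumption 2.1.** The set $Q\subset\mathbb R^n$ is nonempty, compact, and convex, with diameter at most $D$.

**Assumption 2.2.** Each $f^i$ is convex and $p$ times continuously differentiable on an open convex set containing $Q$. Moreover, $\|\nabla^pf^i(x)-\nabla^pf^i(y)\|\le M\|x-y\|$ for all $x,y\in Q$.

Consequently, the Taylor polynomial $\phi$ of degree $p$ of $f^i$ at $z\in Q$ satisfies, for $y\in Q$,
$$|f^i(y)-\phi(y)|\le\tfrac12M\|y-z\|^{p+1},\qquad\|\nabla f^i(y)-\nabla\phi(y)\|\le M\|y-z\|^p.\tag{2}$$

Give each edge $e$ a symmetric positive definite $n\times n$ matrix $B_e$ with condition number at most $\kappa$. The scales of different edges are unrestricted. Define
$$\mathcal E(\mathbf x)=\sum_{e=\{i,j\}\in E}\|x^i-x^j\|_{B_e}^2 .$$
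We study two approximate consensus sets:
$$\mathcal X_2=\{\mathbf x\in Q^m:\mathcal E(\mathbf x)\le\tilde\varepsilon^2\},\qquad
\mathcal X_\infty=\{\mathbf x\in Q^m:\|x^i-x^j\|\le\tilde\varepsilon\ \text{ for all }\{i,j\}\in E\}.$$
The choice $B_e=\mathbf I_n$ gives $\kappa=1$, and $\mathcal X_2$ is then the set used in [19].

**Definition 2.3.** In one *oracle round*, each agent $i$ chooses a point of $Q$ and receives $f^i,\nabla f^i,\dots,\nabla^pf^i$ at that point. The points may depend on all earlier answers of all agents, on a random seed, and on all problem data other than the functions $f^i$. An *$\varepsilon$-solution* of (1) is a point $\hat{\mathbf x}\in\mathcal X$ with $F(\hat{\mathbf x})-\min_{\mathcal X}F\le m\varepsilon$.

Our results involve the quantity
$$\rho_K=MD^{p+1}\,\frac{\min\{m,\sqrt\kappa,K\}^{(p-1)/2}}{K^{(3p+1)/2}} .$$

**Theorem 2.4 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold. For every graph and weights as above, every $\tilde\varepsilon\ge0$, and every $K\ge1$, a deterministic method finds a $C_p\rho_K$-solution over $\mathcal X_2$ in at most $K$ oracle rounds. For an arbitrary nonempty closed convex $\mathcal X\subseteq Q^m$, including $\mathcal X_\infty$, the same holds with $\sqrt\kappa$ omitted from the minimum.*

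**Theorem 2.5 (Lower bounds).** *Let $M,D,\tilde\varepsilon>0$ and let $K,P\ge1$ be integers. Allow each agent $P$ queries per round, and let $Q$ be a Euclidean ball of diameter $D$.*

*(a) For every $m\ge1$ and $\kappa\ge1$, there are a dimension $n=O(K^4\log(2mPK))$ and weights with condition number at most $\kappa$ on the path with $m$ vertices for which the following holds. For every randomized method with $K$ rounds, there are functions satisfying Assumption 2.2 on which it fails, with probability at least $3/4$, to find a $c_p\rho_K$-solution over $\mathcal X_2$.*

*(b) If $\tilde\varepsilon\le D/4$, there are a dimension and a connected unweighted graph for which the same conclusion holds over $\mathcal X_\infty$, with accuracy $c_pMD^{p+1}K^{-(p+1)}$. Both $m$ and $n$ are bounded by polynomials in $K$, $D/\tilde\varepsilon$, and $\log P$.*

For $p=2$ and large $S=MD^3/\varepsilon$, the worst-case number of rounds over $\mathcal X_2$ with $\tilde\varepsilon>0$ is therefore
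$$\Theta\big(\min\{S^{1/3},\ m^{1/7}S^{2/7},\ \kappa^{1/14}S^{2/7}\}\big).$$

**Remark 2.6.** The main theorem of [19] compares its output with the optimum under exact consensus. Definition 2.3 compares with the optimum over the set in which the output must lie, which is a stronger requirement. Our upper bound therefore holds for both benchmarks. Our lower bounds concern the stronger one. For the weaker one, simulating a centralized method already gives $K^{-7/2}$ when communication is free.

The core of the upper bound is Algorithm 1, which reduces the penalized objective $\Phi=F+\mathcal E$ over $\mathcal X$. We allow $\mathcal E$ to be replaced by $\mu\mathcal E$ for any $\mu\ge0$. The algorithm takes an integer $T\ge1$ and has two modes:

- *local clocks:* $\mathcal X=Q^m$ and $H=T/\sqrt\kappa$;
- *common clock:* $\mathcal X\subseteq Q^m$ is any nonempty closed convex set, and $H=0$.

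---

**Algorithm 1: Tensor Method with Local Clocks**

**Input:** $\mathbf x_0\in\mathcal X$, $T$, and $H$.

Set $\bar H=\max\{1,H\}$ and $\sigma=2MT^{-p}\big(4\sqrt p\,D/\sqrt{\bar H}\big)^{p-1}$.

Set $\mathbf v_0=\mathbf x_0$, $c_0^i=T$, $r_0^i=1$, and $\tilde f^i(x)=f^i(x)+\langle[\nabla\mathcal E(\mathbf x_0)]^i,x\rangle$.

**For** $t=0,\dots,2T-1$:

1. Each agent queries $z_t^i=(c_t^ix_t^i+v_t^i)/(c_t^i+1)$ and forms the Taylor polynomial $\phi_t^i$ of degree $p$ of $\tilde f^i$ at $z_t^i$.

2. For $u\in Q$, define
$$y_t^i(u)=\frac{c_t^ix_t^i+u}{c_t^i+1},\qquad\theta_t^i(u)=\frac{\|u-v_t^i\|}{2\sqrt p\,D},$$
$$\omega_t^i(u)=\min\big\{1,H\,(r_t^i\sin\theta_t^i(u))^2\big\},\qquad\beta_t^i(u)=\min\{1-\omega_t^i(u),\,2T-c_t^i\}.$$

3. With $w_t^i=(r_t^i)^{1-p}$, define
$$\|\mathbf h\|_t^2=\sigma\sum_iw_t^i\|h^i\|^2+8T\mathcal E(\mathbf h),\qquad
\operatorname{prox}_t(G)=\arg\min_{\mathbf q\in\mathcal X}\big\{\langle G,\mathbf q\rangle+\tfrac12\|\mathbf q-\mathbf v_t\|_t^2\big\}.$$

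4. Jointly find $\mathbf u_t\in\mathcal X$ with $\mathbf u_t=\operatorname{prox}_t(\hat G_t(\mathbf u_t))$, where
$$\hat G_t(\mathbf u)=\big(\beta_t^i(u^i)\nabla\phi_t^i(y_t^i(u^i))\big)_{i\in V}+\nabla\mathcal E(\mathbf u-\mathbf x_0).$$
Write $y_t^i,\theta_t^i,\omega_t^i,\beta_t^i$ for the values at $u_t^i$.

5. Each agent queries $y_t^i$. Set
$$G_t=\big(\beta_t^i\nabla\tilde f^i(y_t^i)\big)_{i\in V}+\nabla\mathcal E(\mathbf u_t-\mathbf x_0),\qquad\mathbf v_{t+1}=\operatorname{prox}_t(G_t).$$

6. Set $c_{t+1}^i=c_t^i+\beta_t^i$, $\ x_{t+1}^i=(c_t^ix_t^i+\beta_t^iu_t^i)/c_{t+1}^i$, and $r_{t+1}^i=r_t^i\cos\theta_t^i$.

**Output:** $\mathbf x_{2T}$.

---

The map in Step 4 is a continuous self-map of $\mathcal X$, so Brouwer's theorem gives a fixed point. Finding one requires no oracle calls, and we do not bound its arithmetic cost. Since $\theta_t^i\le1/(2\sqrt p)$, we have $0<r_t^i\le1$.

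All queries lie in $Q$, and the algorithm uses $4T$ rounds. With local clocks the output lies in $Q^m$. With the common clock all agents use the same averaging weights, so the output lies in $\mathcal X$.

*Proof Sketch (Theorem 2.4).* Agent $i$ is delayed by $\omega_t^i$ at iteration $t$, and by at most $H$ in total. It advances only when its step is short relative to its current weight, which permits a small $\sigma$. Before truncation, the delays are $H$ times the squared coordinates of a unit vector with spherical angles $\theta_t^i$. They therefore depend on the sequence of steps in a Lipschitz way. For $H=T/\sqrt\kappa$, the extragradient inequality absorbs the resulting disagreement. Restarts then solve the penalized problem, and a search over one multiplier handles the constraint. ∎

## 3 Accelerated Minimization with Local Clocks

Write $\mathbf d_t=\mathbf u_t-\mathbf v_t$. In this section, sums over $t$ run from $0$ to $2T-1$. The statements hold in both modes unless one is specified.

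### 3.1 Stability of the Clocks across an Edge

**Lemma 3.1.** *For all agents $i,j$:*

1. *$\beta_t^i\in[0,1]$ and $\sum_t\beta_t^i=T$.*
2. *If $\beta_t^i>0$, then $\|d_t^i\|\le4\sqrt p\,D/(r_t^i\sqrt{\bar H})$.*
3. *$\sum_t|\beta_t^i-\beta_t^j|\le\frac{2H}{D}\big(\sum_t\|d_t^i-d_t^j\|^2\big)^{1/2}$.*

*Proof.* For $\theta\in\mathbb R^{2T}$, put $r_t=\prod_{s<t}\cos\theta_s$ and
$$\zeta(\theta)=(r_0\sin\theta_0,\dots,r_{2T-1}\sin\theta_{2T-1},\,r_{2T}).$$
This is a unit vector, so $\sum_t\omega_t^i\le H\le T$. With $\gamma_t=1-\omega_t^i$, the updates give
$$\beta_t^i=\min\Big\{\gamma_t,\Big(T-\sum_{s<t}\gamma_s\Big)_+\Big\},\qquad\sum_t\beta_t^i=\min\Big\{T,\sum_t\gamma_t\Big\}.\tag{3}$$
Since $\sum_t\gamma_t\ge T$, the first claim follows.

If $H\le1$, the second claim follows from $\|d_t^i\|\le D$. Otherwise, $\beta_t^i>0$ implies $r_t^i\sin\theta_t^i<H^{-1/2}$, and the claim follows from $\sin\theta_t^i\ge\theta_t^i/2$.

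For the third claim, observe that
$$\frac{\partial\zeta}{\partial\theta_s}=r_s\big(0,\dots,0,\cos\theta_s,-\sin\theta_s\,\zeta'\big),$$
where $\zeta'$ is the unit vector formed in the same way from the angles after $\theta_s$. This derivative has norm at most one. Derivatives with respect to later angles are supported on the coordinates of $\zeta'$ and are orthogonal to $\zeta'$. Hence the Jacobian has orthogonal columns of norm at most one, and $\zeta$ is $1$-Lipschitz. By Cauchy–Schwarz,
$$\sum_t|\omega_t^i-\omega_t^j|\le H\sum_t|\zeta_t(\theta^i)^2-\zeta_t(\theta^j)^2|\le2H\|\theta^i-\theta^j\|\le\frac HD\Big(\sum_t\|d_t^i-d_t^j\|^2\Big)^{1/2}.$$

It remains to show that the map $\gamma\mapsto\beta$ in (3) is $2$-Lipschitz in $\ell_1$ on nonnegative sequences. Increase one entry $\gamma_s$ by $\delta$. Earlier entries of $\beta$ do not change, $\beta_s$ increases by at most $\delta$, later entries do not increase, and the total does not decrease. So $\beta$ moves by at most $2\delta$ in $\ell_1$. Changing the entries one at a time completes the proof. ∎

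**Lemma 3.2.** *The output satisfies*
$$2T\,\mathcal E(\mathbf x_{2T}-\mathbf x_0)\le\sum_t\mathcal E(\mathbf u_t-\mathbf x_0)+4T\sum_t\mathcal E(\mathbf d_t).$$

*Proof.* Put $\mathbf a_t=\mathbf u_t-\mathbf x_0$ and $\mathbf h=\mathbf x_{2T}-\mathbf x_0$. By Lemma 3.1(1), $h^i=\frac1{2T}\sum_t\beta_t^ia_t^i$. For an edge $e=\{i,j\}$, write $h^i-h^j=X+Y$ with
$$X=\frac1{2T}\sum_t\beta_t^i(a_t^i-a_t^j),\qquad Y=\frac1{2T}\sum_t(\beta_t^i-\beta_t^j)a_t^j .$$
Since $\sum_t(\beta_t^i)^2\le T$, Cauchy–Schwarz gives $\|X\|_{B_e}^2\le\frac1{4T}\sum_t\|a_t^i-a_t^j\|_{B_e}^2$.

Next, $\|a_t^j\|\le D$, Lemma 3.1(3), and $\kappa H^2\le T^2$ give
$$\|Y\|_{B_e}^2\le\lambda_{\max}(B_e)\frac{H^2}{T^2}\sum_t\|d_t^i-d_t^j\|^2\le\sum_t\|d_t^i-d_t^j\|_{B_e}^2 .$$
Use $\|X+Y\|_{B_e}^2\le2\|X\|_{B_e}^2+2\|Y\|_{B_e}^2$ and sum over the edges. ∎

### 3.2 Oracle Complexity of the Penalized Problem

**Lemma 3.3.** *For every $\mathbf q\in\mathcal X$,*
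$$\langle G_t,\mathbf u_t-\mathbf q\rangle+4T\mathcal E(\mathbf d_t)\le\tfrac12\|\mathbf v_t-\mathbf q\|_t^2-\tfrac12\|\mathbf v_{t+1}-\mathbf q\|_{t+1}^2 .$$

*Proof.* Write $\hat G_t=\hat G_t(\mathbf u_t)$. The optimality conditions in Steps 5 and 4 give
$$\langle G_t,\mathbf v_{t+1}-\mathbf q\rangle\le\tfrac12\|\mathbf v_t-\mathbf q\|_t^2-\tfrac12\|\mathbf v_{t+1}-\mathbf q\|_t^2-\tfrac12\|\mathbf v_{t+1}-\mathbf v_t\|_t^2,\tag{4}$$
$$\langle\hat G_t,\mathbf u_t-\mathbf v_{t+1}\rangle\le\tfrac12\|\mathbf v_{t+1}-\mathbf v_t\|_t^2-\tfrac12\|\mathbf d_t\|_t^2-\tfrac12\|\mathbf u_t-\mathbf v_{t+1}\|_t^2.\tag{5}$$

We have $y_t^i-z_t^i=d_t^i/(c_t^i+1)$ and $c_t^i\ge T$. By (2), Lemma 3.1(2), and the choice of $\sigma$,
$$\|G_t^i-\hat G_t^i\|\le\beta_t^iMT^{-p}\|d_t^i\|^p\le\tfrac12\sigma w_t^i\|d_t^i\| .$$
The inequality $ab/2\le a^2/8+b^2/2$ then yields
$$\langle G_t-\hat G_t,\mathbf u_t-\mathbf v_{t+1}\rangle\le\frac\sigma8\sum_iw_t^i\|d_t^i\|^2+\tfrac12\|\mathbf u_t-\mathbf v_{t+1}\|_t^2 .\tag{6}$$

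Finally, we account for the change of norm. For $p\theta^2\le1/4$, we have $(\cos\theta)^{1-p}\le(1-p\theta^2/2)^{-1}\le1+p\theta^2$. Thus $(w_{t+1}^i-w_t^i)D^2\le w_t^i\|d_t^i\|^2/4$, and
$$\tfrac12\|\mathbf v_{t+1}-\mathbf q\|_{t+1}^2\le\tfrac12\|\mathbf v_{t+1}-\mathbf q\|_t^2+\frac\sigma8\sum_iw_t^i\|d_t^i\|^2 .\tag{7}$$
Add (4)–(7) and use $\tfrac12\|\mathbf d_t\|_t^2=\frac\sigma2\sum_iw_t^i\|d_t^i\|^2+4T\mathcal E(\mathbf d_t)$. ∎

**Proposition 3.4.** *With $\Phi^*=\min_{\mathcal X}\Phi$,*
$$\Phi(\mathbf x_{2T})-\Phi^*\le\frac{11}{12}\big(\Phi(\mathbf x_0)-\Phi^*\big)+m\,\frac{(4\sqrt p)^{p-1}MD^{p+1}}{2\,T^{p+1}\bar H^{(p-1)/2}} .\tag{8}$$

*Proof.* Fix $\mathbf q\in\mathcal X$ and omit the agent index for now. Since $(c_t+1)y_t=c_tx_t+u_t$, the gradient inequality at $y_t$ gives
$$(c_t+1)\tilde f(y_t)\le c_t\tilde f(x_t)+\tilde f(q)+\langle\nabla\tilde f(y_t),u_t-q\rangle .$$
Also $c_{t+1}x_{t+1}=(1-\beta_t)c_tx_t+\beta_t(c_t+1)y_t$, and the two coefficients on the right sum to $c_{t+1}$. By convexity,
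$$c_{t+1}\tilde f(x_{t+1})\le c_t\tilde f(x_t)+\beta_t\tilde f(q)+\beta_t\langle\nabla\tilde f(y_t),u_t-q\rangle .$$

Sum over iterations and agents, and put $\tilde F(\mathbf x)=\sum_i\tilde f^i(x^i)$. Convexity of $\mathcal E$ gives
$$\langle\nabla\mathcal E(\mathbf u_t-\mathbf x_0),\mathbf u_t-\mathbf q\rangle\ge\mathcal E(\mathbf u_t-\mathbf x_0)-\mathcal E(\mathbf q-\mathbf x_0).$$
Since every clock ends at $2T$, we obtain
$$2T\tilde F(\mathbf x_{2T})+\sum_t\mathcal E(\mathbf u_t-\mathbf x_0)\le T\tilde F(\mathbf x_0)+T\tilde F(\mathbf q)+2T\mathcal E(\mathbf q-\mathbf x_0)+\sum_t\langle G_t,\mathbf u_t-\mathbf q\rangle .$$
By Lemma 3.3, the last sum is at most
$$\tfrac12m\sigma D^2+4T\mathcal E(\mathbf q-\mathbf x_0)-4T\sum_t\mathcal E(\mathbf d_t).$$

The function $\tilde\Phi(\mathbf x)=\tilde F(\mathbf x)+\mathcal E(\mathbf x-\mathbf x_0)$ differs from $\Phi$ by a constant. Lemma 3.2 now gives
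$$2\tilde\Phi(\mathbf x_{2T})\le\tilde\Phi(\mathbf x_0)+\tilde F(\mathbf q)+6\mathcal E(\mathbf q-\mathbf x_0)+\frac{m\sigma D^2}{2T}.$$
Choose $\mathbf q=\frac56\mathbf x_0+\frac16\mathbf x^*$, where $\mathbf x^*$ minimizes $\Phi$ over $\mathcal X$. Because $\tilde F$ is convex and $\mathcal E$ is a quadratic form,
$$\tilde F(\mathbf q)+6\mathcal E(\mathbf q-\mathbf x_0)\le\tfrac56\tilde\Phi(\mathbf x_0)+\tfrac16\tilde\Phi(\mathbf x^*).$$
Substituting the value of $\sigma$ proves (8). ∎

**Proposition 3.5.** *Let $S=MD^{p+1}/\varepsilon\ge1$. An objective gap of at most $m\varepsilon$ can be reached in*

1. *$O\big((\kappa^{(p-1)/4}S)^{2/(3p+1)}\big)$ rounds for $F+\mu\mathcal E$ over $Q^m$, for every $\mu\ge0$;*
2. *$O(S^{1/(p+1)})$ rounds for $F$ over any nonempty closed convex $\mathcal X\subseteq Q^m$;*
3. *$O\big((m^{(p-1)/2}S)^{2/(3p+1)}\big)$ rounds for the problem in part 2.*

*Proof.* Put $\delta_s=(23/24)^sMD^{p+1}$. Use one round to form a Taylor polynomial of each $f^i$, and minimize the resulting model of the objective. By (2), the gap is then at most $m\delta_0$.

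For $s=0,1,\dots$, run Algorithm 1 from the current point, using the least $T=T_s$ that makes the last term of (8) at most $m\delta_s/24$. This reduces the bound on the gap from $m\delta_s$ to $m\delta_{s+1}$. Stop when $\delta_s\le\varepsilon$.

With local clocks, $\bar H\ge T/\sqrt\kappa$, so
$$T_s=O\big((\kappa^{(p-1)/4}(24/23)^s)^{2/(3p+1)}\big).$$
With the common clock and $\mu=0$, we have $T_s=O((24/23)^{s/(p+1)})$. Summing these geometric bounds proves parts 1 and 2.

For part 3, regard $F$ as the function of a single agent with domain $\mathcal X$, whose diameter is at most $\sqrt m\,D$. The tensor $\nabla^pF$ is block diagonal and $M$-Lipschitz, and one round supplies one oracle answer for $F$. Apply part 1 with no edges, $\kappa=1$, and accuracy $m\varepsilon$. ∎

## 4 Proof of Theorem 2.4: From Penalties to Approximate Consensus

Bisection on the multiplier would cost a logarithmic factor. We avoid it by refining the multiplier and the accuracy together.

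**Lemma 4.1.** *If $S=MD^{p+1}/\varepsilon\ge1$, an $\varepsilon$-solution over $\mathcal X_2$ can be found in $O\big((\kappa^{(p-1)/4}S)^{2/(3p+1)}\big)$ rounds.*

*Proof.* If $\tilde\varepsilon=0$, apply Proposition 3.5(1) to a single agent with function $\frac1m\sum_if^i$.

Now let $\tilde\varepsilon>0$, put $F^*=\min_{\mathcal X_2}F$, and define
$$\psi(\mu)=\min_{\mathbf x\in Q^m}\{F(\mathbf x)+\mu(\mathcal E(\mathbf x)-\tilde\varepsilon^2)\},\qquad\mu\ge0.$$
This function is concave and continuous. Consensus points satisfy the constraint strictly. Hence $\psi(\mu)\to-\infty$ as $\mu\to\infty$, and by Slater's condition $\psi$ attains the maximum $F^*$ at some $\mu^*$.

For $\Gamma>0$, the set $I(\Gamma)=\{\mu\ge0:\psi(\mu)\ge F^*-\Gamma\}$ is a compact interval of positive length. Contracting it toward $\mu^*$ shows that
$$|I(\lambda\Gamma)|\ge\lambda|I(\Gamma)|\qquad(0<\lambda\le1).\tag{9}$$
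We maintain a number $\Gamma$ and a known closed interval $I\subset[0,\infty)$ such that
$$I(\Gamma)\subseteq I,\qquad|I|\le5|I(\Gamma)|.\tag{10}$$

*Initialization.* Put $\Gamma=mMD^{p+1}$. Replace $F$ by a Taylor polynomial in the definition of $\psi$. This gives a known concave function $\hat\psi$ with $|\hat\psi-\psi|\le\Gamma$. The interval $I=\{\hat\psi\ge\max\hat\psi-3\Gamma\}$ contains $I(\Gamma)$ and is contained in $I(5\Gamma)$, so (10) holds by (9).

*One stage.* Place $51$ equally spaced points on $I$, including its endpoints. Their spacing is $h\le|I(\Gamma)|/10$. For each grid point $\mu$, use Proposition 3.5(1) to compute a point $\mathbf x_\mu$ with penalized gap at most $\Gamma/10$. One further round evaluates $F(\mathbf x_\mu)$. Put
$$s_\mu=\mathcal E(\mathbf x_\mu)-\tilde\varepsilon^2,\qquad U_\mu=F(\mathbf x_\mu)+\mu s_\mu .$$
Then, for all $\nu\ge0$,
$$\psi(\mu)\le U_\mu\le\psi(\mu)+\Gamma/10,\qquad\psi(\nu)\le U_\mu+(\nu-\mu)s_\mu.\tag{11}$$

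By (9), $I(\Gamma/10)$ contains a grid point. Therefore $U=\max_\mu U_\mu$ satisfies $|U-F^*|\le\Gamma/10$. Mark the grid points with $U_\mu\ge U-6\Gamma/10$. Every grid point in $I(\Gamma/2)$ is marked, and every marked point lies in $I(\Gamma)$.

Let $I'$ be the convex hull of the marked points, enlarged by $h$ on each side and intersected with $I$. Then $I(\Gamma/2)\subseteq I'$ and
$$|I'|\le1.2\,|I(\Gamma)|\le2.4\,|I(\Gamma/2)|.$$
So (10) holds for $(I',\Gamma/2)$.

Stop after solving the grid problems at the first stage with $\Gamma\le m\varepsilon/2$. The bounds on the costs of the stages grow geometrically, so their sum has the claimed order.

*Recovering a feasible point.* Consider the last grid. Its right endpoint $\mu$ satisfies $\mu>\mu^*$ and $\psi(\mu)\le F^*-\Gamma$. Taking $\nu=\mu^*$ in (11) gives $s_\mu<0$. Likewise, $s_\mu>0$ at the left endpoint if that endpoint is positive. If the left endpoint is $\mu=0$ and $s_\mu\le0$, then $\mathbf x_\mu$ is feasible with $F(\mathbf x_\mu)\le F^*+\Gamma/10$, and we output it.

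In all other cases there are adjacent grid points $\mu_-<\mu_+$ with slopes $s_->0\ge s_+$. Choose $\lambda\in[0,1]$ with $\lambda s_-+(1-\lambda)s_+=0$, and output
$$\hat{\mathbf x}=\lambda\mathbf x_{\mu_-}+(1-\lambda)\mathbf x_{\mu_+}.$$
By convexity, $\hat{\mathbf x}\in\mathcal X_2$ and
$$F(\hat{\mathbf x})\le\lambda U_{\mu_-}+(1-\lambda)U_{\mu_+}+h\lambda s_-\le F^*+\Gamma/10+h\min\{s_-,|s_+|\}.$$
Since $|I(\Gamma)|\ge10h$, some $\nu\in I(\Gamma)$ satisfies $\nu\le\mu_--h$ or $\nu\ge\mu_++h$. For this $\nu$, (11) gives $h\min\{s_-,|s_+|\}\le1.1\,\Gamma$. Thus $F(\hat{\mathbf x})-F^*\le1.2\,\Gamma\le m\varepsilon$. ∎

*Proof (Theorem 2.4).* Set $\varepsilon=C_p\rho_K$. If $\varepsilon\ge MD^{p+1}$, one round suffices, because by (2) we can minimize a Taylor polynomial of $F$ over the feasible set.

Otherwise, use Proposition 3.5(3), Lemma 4.1, or Proposition 3.5(2), according to whether the minimum in $\rho_K$ equals $m$, $\sqrt\kappa$, or $K$. In each case, for $C_p\ge1$, the number of rounds is at most $C'C_p^{-2/(3p+1)}K$, where $C'$ depends only on $p$ and not on the choice of $C_p$. This is at most $K$ when $C_p$ is large enough. For an arbitrary $\mathcal X$, use only parts 2 and 3 of Proposition 3.5. ∎

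## 5 Proof of Theorem 2.5: A Chain Split over the Network

After translating and rescaling, we may assume that $M=1$ and that $Q$ is the unit ball, so $D=2$.

Fix an integer $1\le\ell\le K$. We divide a chain of $N$ links into $\ell$ pieces of $b$ links each, where
$$b=\lceil(K+1)/\ell\rceil,\qquad N=\ell b\in[K+1,2K],\qquad\tau=\frac1{4\sqrt b},\qquad\eta=\frac\tau{4N}.$$
Let $\mathbb R^n$ consist of $N$ blocks of dimension $n_0$ and one further coordinate with unit vector $e_0$. Let $\xi_1,\dots,\xi_N$ be independent, with $\xi_t$ supported on block $t$ and uniform on $\{\pm n_0^{-1/2}\}^{n_0}$ there.

Put $s_0(x)=\tau$. For $t\ge1$, put $s_t(x)=\langle\xi_t,x\rangle/\sqrt b$ if $b$ divides $t$, and $s_t(x)=\langle\xi_t,x\rangle$ otherwise. For $a=1,\dots,\ell$, define
$$g^a(x)=\frac1{2^{p+1}(p+1)!}\sum_{t=(a-1)b+1}^{ab}\big(s_{t-1}(x)-s_t(x)-\eta\big)_+^{p+1}.$$
We call the summand with index $t$ *link $t$*. Let $\Pi_a$ be the orthogonal projection onto the block with index $ab$, and put
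$$\Delta=\frac{b\,\eta^{p+1}}{2^{p+1}(p+1)!}.$$
Since $b\le2K/\ell$ and $N\le2K$, there is a constant $c_p'>0$ such that
$$\Delta\ge c_p'\,\ell^{(p-1)/2}K^{-(3p+1)/2}.\tag{12}$$

**Lemma 5.1.** *The functions $g^a$ are nonnegative and satisfy Assumption 2.2 with $M=1$. Moreover:*

1. *There are points $y^a$ with $\|y^a\|\le1/2$ and $g^a(y^a)=0$, such that $\Pi_ay^a=\Pi_ay^{a+1}$ for $a<\ell$.*
2. *If $s_N(x^\ell)\le\eta$ and $\sum_{a<\ell}\|\Pi_a(x^a-x^{a+1})\|\le1/16$, then $\sum_ag^a(x^a)\ge\ell\Delta$.*

*Proof.* Convexity, nonnegativity, and differentiability are clear. The $\xi_t$ are orthonormal, so the vectors $\alpha_t=\nabla(s_{t-1}-s_t)$ satisfy $\sum_t\langle\alpha_t,h\rangle^2\le4\|h\|^2$. For unit vectors $h_1,\dots,h_p$, it follows that
$$\big|(\nabla^pg^a(x)-\nabla^pg^a(x'))[h_1,\dots,h_p]\big|\le2^{-(p+1)}\sum_t|\langle\alpha_t,x-x'\rangle|\prod_{k=1}^p|\langle\alpha_t,h_k\rangle|\le\|x-x'\| .$$

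For part 1, consider the indices $t\ge1$ with $(a-1)b\le t\le ab$. Let $y^a$ be the point in the span of these $\xi_t$ at which all the corresponding $s_t$ equal $\tau$. Then $g^a(y^a)=0$ and $\|y^a\|^2\le3b\tau^2<1/4$. Both $\Pi_ay^a$ and $\Pi_ay^{a+1}$ equal $\sqrt b\,\tau\xi_{ab}$.

For part 2, the $N$ arguments of the positive parts sum to
$$\tau-s_N(x^\ell)+\sum_{a<\ell}\big(s_{ab}(x^{a+1})-s_{ab}(x^a)\big)-N\eta\ \ge\ \tau-\eta-\frac1{16\sqrt b}-\frac\tau4\ \ge\ N\eta .$$
Jensen's inequality bounds the sum of the $(p+1)$-st powers of their positive parts below by $N\eta^{p+1}$. ∎

**Lemma 5.2.** *Suppose each $f^i$ is an affine function plus either zero or one of the $g^a$. Suppose the affine functions, this assignment, and the data known to the method do not depend on $\xi_1,\dots,\xi_N$. If*
$$n_0\ge8\eta^{-2}\log(8mPN^2),\tag{13}$$
*then, with probability at least $3/4$, the output $\mathbf x\in Q^m$ of a method with $K$ rounds satisfies $|s_N(x^i)|<\eta/2$ for every $i$.*

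*Proof.* Fix the random seed, and extend the method arbitrarily to histories on which it is undefined. Consider a simulated run in which round $k$ is answered after deleting all links $t>k$. Treat the output as a query in round $K+1$.

The simulated queries in round $k$ depend only on $\xi_1,\dots,\xi_{k-1}$. For such a query $x$ and any $t\ge k$, Hoeffding's inequality gives
$$\Pr\big(|s_t(x)|\ge\eta/2\big)\le2e^{-n_0\eta^2/8}.$$
There are at most $mPN^2$ pairs of a query and an index. By (13), with probability at least $3/4$ none of these events occurs.

In that case, every link $t>k$ vanishes in a neighborhood of every query of round $k$. By induction, the true run equals the simulated run. The claim follows because $N\ge K+1$. ∎

In both constructions below, the method fails with probability at least $3/4$ over the vectors $\xi_t$ and its seed. By averaging, it does so for some fixed choice of the $\xi_t$. An infeasible output is a failure, so we only need to bound $F$ at feasible outputs.

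*Proof (Theorem 2.5(a)).* Choose
$$\ell=\max\big\{1,\lfloor\min\{m,K,\sqrt\kappa/16\}\rfloor\big\}\ \ge\ \min\{m,K,\sqrt\kappa\}/32,$$
and let $n_0$ be the least integer satisfying (13). Then $n=Nn_0+1=O(K^4\log(2mPK))$.

Cut the path into $R=\lfloor m/\ell\rfloor$ segments of $\ell$ agents, followed by a remainder. Note that $R\ell\ge m/2$. Assign the roles $1,\dots,\ell$ in increasing order on odd segments and in decreasing order on even segments. An agent with role $a$ has the function $g^a$. The remaining agents have the zero function.

Put $\lambda=\tilde\varepsilon^2/(R\ell)$. On an edge within a segment that joins roles $a$ and $a+1$, set
$$B_e=\lambda\big(\mathbf I_n+(\kappa-1)\Pi_a\big).$$
On all other edges, set $B_e=\lambda\mathbf I_n$.

Give the value $y^a$ to each agent with role $a$, and let the remainder copy the last of these values. Only edges within segments contribute to $\mathcal E$, and each contributes at most $\lambda$. This point is feasible, so $\min_{\mathcal X_2}F=0$.

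For a feasible output $\mathbf x$, let $\bar x^a$ be the average over the $R$ agents with role $a$. By convexity,
$$\lambda\kappa R\sum_{a<\ell}\|\Pi_a(\bar x^a-\bar x^{a+1})\|^2\le\mathcal E(\mathbf x)\le\tilde\varepsilon^2 .$$
If $\ell\ge2$, Cauchy–Schwarz gives
$$\sum_{a<\ell}\|\Pi_a(\bar x^a-\bar x^{a+1})\|\le\ell/\sqrt\kappa\le1/16.$$
If $\ell=1$, this sum is empty. On the event of Lemma 5.2, Lemma 5.1(2) yields
$$F(\mathbf x)\ge R\sum_ag^a(\bar x^a)\ge R\ell\Delta\ge m\Delta/2 .$$
The claim follows from (12). ∎

For part (b), we replace matrix weights by long paths that affine terms hold taut. Such a path forces its endpoints to agree in one coordinate and leaves the other coordinates almost free.

*Proof (Theorem 2.5(b)).* After rescaling, $\tilde\varepsilon\le1/2$. Choose $\ell=K$, and put
$$\Sigma_0=(48\ell)^{-2},\qquad L=\Big\lceil\frac{\ell n_0}{\tilde\varepsilon\,\Sigma_0}\Big\rceil,\qquad R=2Ln_0 .$$

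*The graph.* Start with $\ell$ hubs. For every $a<\ell$ and every standard basis vector $e$ of block $ab$, join hubs $a$ and $a+1$ by a new path with vertices numbered $0,\dots,2L$. Orient each of its edges from the even endpoint to the odd endpoint, and give it the label $e$. Attach $R$ leaves to every hub, by edges oriented toward the leaf and labeled $e_0$. The orientations are used only to define the objective.

We have $m\le2\ell R=O(K^4n_0^2/\tilde\varepsilon)$. Since $b=2$, condition (13) holds for some $n_0=O(K^2\log(KP/\tilde\varepsilon))$. This gives the stated bounds on $m$ and $n$.

*The objective.* For an edge $i\to j$ with label $e$, define the slack
$$\delta_{ij}(\mathbf x)=\tilde\varepsilon-\langle e,x^j-x^i\rangle .$$
It is nonnegative on $\mathcal X_\infty$. Let $\Sigma(\mathbf x)$ be the sum of all slacks, and set
$$F(\mathbf x)=\sum_{a=1}^\ell\ \sum_{i\text{ leaf of hub }a}g^a(x^i)+\frac{\ell R\Delta}{\Sigma_0}\,\Sigma(\mathbf x).$$
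The last term is affine, so it splits among the agents. Hence Assumption 2.2 holds and Lemma 5.2 applies.

*A feasible point of small value.* Give hub $a$ the value $y^a$, and give its leaves $y^a+\tilde\varepsilon e_0$. Put $\varsigma=(\tilde\varepsilon^2-1/(4L^2))^{1/2}$. On a path from hub $a$ to hub $a+1$ with label $e$, give vertex $k$ the value
$$y^a+\frac k{2L}(y^{a+1}-y^a)+\varsigma\,e\,\mathbb 1\{k\text{ odd}\}.$$
All these points lie in $Q$. By Lemma 5.1(1), $y^{a+1}-y^a$ is orthogonal to $e$ and has norm at most one. So every edge has length at most $\tilde\varepsilon$.

Leaf edges have zero slack, and each path edge has slack $\tilde\varepsilon-\varsigma\le1/(4L^2\tilde\varepsilon)$. Therefore $\Sigma\le\ell n_0/(2L\tilde\varepsilon)\le\Sigma_0/2$. The terms $g^a$ vanish because they do not depend on the coordinate $e_0$. Thus
$$\min_{\mathcal X_\infty}F\le\ell R\Delta/2 .\tag{14}$$

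*The value of the output.* Let $\mathbf x\in\mathcal X_\infty$ be the output, and suppose the event of Lemma 5.2 holds. If $\Sigma(\mathbf x)>\Sigma_0$, then $F(\mathbf x)\ge\ell R\Delta$.

Suppose instead that $\Sigma(\mathbf x)\le\Sigma_0$, and let $h^a$ be the value at hub $a$. Along the path from hub $a$ to hub $a+1$ with label $e$, the quantity $\langle e,h^{a+1}-h^a\rangle$ is an alternating sum of the slacks. Summing over all paths gives
$$\sum_{a<\ell}\|\Pi_a(h^a-h^{a+1})\|\le\Sigma_0 .$$
If $j$ is a leaf of hub $a$ and its edge has slack $\delta$, feasibility gives
$$\|x^j-h^a-\tilde\varepsilon e_0\|^2\le2\tilde\varepsilon\,\delta\le\Sigma_0 .$$
Let $\bar x^a$ be the average over the leaves of hub $a$. The last two displays imply
$$\sum_{a<\ell}\|\Pi_a(\bar x^a-\bar x^{a+1})\|\le\Sigma_0+2\ell\sqrt{\Sigma_0}\le1/16 .$$
Lemma 5.1(2) again gives $F(\mathbf x)\ge R\sum_ag^a(\bar x^a)\ge\ell R\Delta$.

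By (14), the gap is at least $\ell R\Delta/2\ge m\Delta/4$ in both cases. For $\ell=K$, (12) reads $\Delta\ge c_p'K^{-(p+1)}$. ∎

The hard functions also have $O(MD^{p-1})$-Lipschitz gradients on $Q$, so they satisfy the additional smoothness assumption made in [19].

## 6 Discussion and Open Problems

**Related Work:** For a single function, the rate $K^{-(3p+1)/2}$ is attained in [6, 12] and matched by the lower bound of [4]. Applying such a method in $\mathbb R^{nm}$ gives the term $m$ in $\rho_K$. The term $K$ corresponds to acceleration in the norm $(\sum_i\|x^i\|^{p+1})^{1/(p+1)}$, as in the non-Euclidean methods of [7, 18]. We do not claim these two upper bounds as new. The lower bounds of [7] concern general functions in non-Euclidean norms and do not impose the separable structure of (1). To our knowledge, the upper bound involving $\kappa$, including the case $\kappa=1$, and the lower bounds for approximate consensus are new.

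Recent decentralized regularized Newton methods [2, 9] address the exact consensus problem. Newton methods for the Laplacian-penalized problem appear in [10, 13] under strong convexity. Proposition 3.5(1) covers that problem on a compact domain without strong convexity. Edgewise proximity constraints were studied with first-order methods in [11].

Several of our ingredients are borrowed. Taking only a fraction of an accelerated step is the momentum damping of Carmon et al. [6]. Inequalities (4) and (5) come from Nemirovski's mirror-prox analysis [15]. Weights that grow with the movement of each coordinate appear in Ene, Nguyen, and Vladu [8]. Shrinking the comparison point to absorb a constant factor follows iterative refinement [1]. The hard instances combine the chain of [4], the flat regions and hidden directions of Woodworth and Srebro [20], and the splitting of a chain among machines used by Arjevani and Shamir [3].

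**Computation and communication:** Each clock speed depends only on that agent's own steps, but Step 4 couples the agents through a fixed-point problem that need not be monotone. The method can run over the network by flooding the oracle answers, with no limit on message size. We do not know whether the same rate is attainable with convex subproblems and short messages.

**Other measures of disagreement:** On unweighted graphs and for $p=2$, bounding the $\ell_2$ norm of the edge lengths gives the exponent $7/2$, while bounding their $\ell_\infty$ norm gives $3$. Our results do not determine the exponent for other norms, including total variation.

**Specific networks:** The upper bounds hold on every graph, whereas the lower bounds use particular graphs in high dimension. The optimal rate over $\mathcal X_\infty$ on a prescribed graph, such as a cycle, remains open.

## 7 Conclusions

We determined the worst-case number of oracle rounds for convex optimization under two forms of approximate consensus, in high dimension and for every order $p\ge2$. For the Laplacian constraint used by Uribe and Jadbabaie, the second-order rate improves from $K^{-3}$ to $K^{-7/2}$, uniformly over networks and tolerances. Matrix weights cost a factor of order $\min\{m,\sqrt\kappa,K\}^{1/2}$, and this factor is unavoidable. For edgewise constraints with a small positive tolerance, $K^{-3}$ cannot be improved in the worst case.
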